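\documentclass[a4paper,oneside]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[a4paper,margin=2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The multi-parameters Proximal Point Algorithm in the absence of zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multi-parameters proximal point algorithm, under the conditions of Fenghui Wang and Huanhuan Cui, for maximal monotone operators that need not have a zero. We ask whether approximate zeros are enough for asymptotic regularity. Suppose that the anchoring coefficients have order $1/n$, that the proximal parameters are bounded, and that the operator has $\varepsilon$-zeros of norm $O(\varepsilon^{-\alpha})$. We show that the iteration is asymptotically regular if $\alpha<1+\sqrt2$, and that it can fail to be so if $\alpha\geq 1+\sqrt2$. More precisely, we determine the exact worst-case order of the residual for every $\alpha>0$. If the proximal parameters are allowed to be unbounded, then no growth condition weaker than the existence of a zero is sufficient.
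\end{abstract}

\section{Introduction}

In this paper we examine the multi-parameters proximal point algorithm for operators that have approximate zeros but possibly no zero, and we locate the point at which its asymptotic regularity is lost.

Let $\A$ be a maximal monotone operator on a Hilbert space, with resolvents $J_t$. The proximal point algorithm $z_{n+1}=J_{c_n}(z_n)$ converges weakly to a zero of $\A$, if there is one and $\inf c_n>0$, by a theorem of Ralph Rockafellar \cite{Roc}. Osman G\"uler \cite{Gul} showed that the convergence may fail to be strong. Shoji Kamimura and Wataru Takahashi \cite{KT} and Hong-Kun Xu \cite{Xu} recovered strong convergence by pulling the iterates towards an anchor $u$. Yonghong Yao and Muhammad Aslam Noor \cite{YN} then added a relaxation term, which leads to the \emph{multi-parameters proximal point algorithm}
\begin{equation}\label{mPPA}\tag{\textsf{mPPA}}
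z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_nJ_{c_n}(z_n)+e_n .
\end{equation}

Wang and Cui \cite{WC} proved strong convergence of \eqref{mPPA} under conditions that allow the parameters to oscillate freely. Bruno Dinis and Pedro Pinto \cite{DP} analysed this theorem and obtained bounds on the metastability of the iteration and of its asymptotic regularity $\norm{J_{c_n}(z_n)-z_n}\to0$. Both works start from a zero of $\A$, and the bounds in \cite{DP} depend on its distance to $u$. The rates of asymptotic regularity known for related schemes \cite{LP,CL,DL} also use a zero or a fixed point, and in addition they restrict the variation of the parameters.

For several classical iterations no zero is needed. Let $v$ be the element of least norm in the closure of the range of $\A$. The iterates $z_n=J_1^n(z_0)$ satisfy $z_n/n\to-v$ (Amnon Pazy \cite{Paz}) and $z_n-J_1(z_n)\to v$ (Jean-Bernard Baillon, Ronald Bruck and Simeon Reich \cite{BBR}). Jisun Park and Ernest Ryu \cite{PR} proved that the residual also tends to $v$ for Halpern's iteration, which is \eqref{mPPA} with $\lambda_n=1/(n+2)$, $\gamma_n=0$, $c_n=1$ and no errors. These methods are therefore asymptotically regular as soon as $v=0$, that is, as soon as $\A$ has approximate zeros, however far away. Bounds on the norms of approximate solutions are also the input of Ulrich Kohlenbach's rate for inconsistent feasibility problems \cite{Koh}. It is natural to ask whether approximate zeros can replace the zero under the conditions of Wang and Cui. To our knowledge this has not been considered.

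The answer depends on how fast the approximate zeros move away. We measure this by
\[
\omega(t):=\norm{u-J_t(u)} .
\]
The operator has $\varepsilon$-zeros of norm $O(\varepsilon^{-\alpha})$ if and only if $\omega(t)=O(t^\kappa)$, where $\kappa=\alpha/(1+\alpha)$. For $\lambda_n$ of order $1/n$, bounded $(c_n)$ and no errors, we prove that
\begin{equation}\label{intro}
\omega(t)=O(t^\kappa)\quad\text{implies}\quad \norm{J_{c_n}(z_n)-z_n}=O\Big(n^{\frac{2\kappa^2-1}{2\kappa+2}}\Big)\qquad(0\leq\kappa<1).
\end{equation}
For every $\kappa\in(0,1)$ this order is attained by a single operator, already with $\lambda_n=1/(n+2)$, $\gamma_n=0$ and $c_n\in\{1,2\}$. Hence asymptotic regularity is guaranteed exactly when
\[
\kappa<1/\sqrt2,\qquad\text{or equivalently}\qquad \alpha<1+\sqrt2 .
\]
Beyond this value, switching between two resolvents can make the residual grow polynomially, although it tends to zero if either of them is used throughout. We also show that if $(c_n)$ may be unbounded, then the residual may be unbounded however slowly $\omega$ grows.

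The upper bound comes from an energy built on weighted averages of points of the graph of $\A$. Such averages obey the transportation formula of Burachik, Sagastiz\'abal and Svaiter \cite{BSS}, and Monteiro and Svaiter \cite{MS} used them for ergodic estimates. We reach the last iterate by shrinking the averaging window, an idea that Shamir and Zhang \cite{SZ} used for subgradient methods. The lower bound uses the resonance of a plane rotation with an oscillating parameter, which goes back to a counterexample of Cominetti, Peypouquet and Sorin \cite{CPS}.

Section~\ref{sec:prelim} collects the background and outlines the argument. Section~\ref{sec:main} states the results and proves the upper bound. The examples are constructed in Section~\ref{sec:opt}, and Section~\ref{sec:final} contains some closing comments.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background on monotone operators}

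We fix a real Hilbert space $H$ and a maximal monotone operator $\A$ on $H$, which we identify with its graph. The set $S:=\A^{-1}(0)$ may be empty. We use the following standard facts \cite{BC}. Every monotone subset of $H\times H$ has a maximal monotone extension. A monotone operator $\A$ is maximal if and only if $I+\A$ is onto (Minty's theorem). The maps $J_t:=(I+t\A)^{-1}$ and $I-J_t$ are nonexpansive. The closure of the range of $\A$ is convex, so it has an element $v$ of least norm. If $(w_n,b_n)\in\A$, the sequence $(w_n)$ is bounded and $b_n\to0$, then $S\neq\emptyset$.

\begin{lemma}[\cite{MX}]\label{lem:MX}
For $0<s\leq t$ and $x\in H$ one has $\norm{x-J_s(x)}\leq2\norm{x-J_t(x)}$.
\end{lemma}

\begin{lemma}[\cite{Xu}]\label{lem:Xu}
Let $(\lambda_n)\subset(0,1)$ satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Suppose that $s_n\geq0$ and $s_{n+1}\leq(1-\lambda_n)s_n+\lambda_nr_n$, where $\limsup r_n\leq0$ or $\sum\lambda_n|r_n|<\infty$. Then $s_n\to0$.
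\end{lemma}

In \eqref{mPPA} we always have $c_n>0$, $\lambda_n,\delta_n\in(0,1)$, $\gamma_n\in[0,1)$ and $\lambda_n+\gamma_n+\delta_n=1$. The conditions of Wang and Cui are
\begin{enumerate}[($C_1$)]
\item $\lambda_n\to0$,
\item $\sum\lambda_n=\infty$,
\item $\liminf c_n>0$,
\item $\liminf\delta_n>0$,
\item $\sum\norm{e_n}<\infty$ or $\norm{e_n}/\lambda_n\to0$.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 1]{WC}}]\label{thm:WC}
If $S\neq\emptyset$ and $(C_1)$--$(C_5)$ hold, then $(z_n)$ converges strongly to the projection of $u$ onto $S$.
\end{theorem}

We denote by $(y_n)$ the \emph{exact iteration}, that is, \eqref{mPPA} with $e_n=0$ and starting point $y_0=u$. Put
\[
q_n:=J_{c_n}(y_n),\qquad a_n:=\frac{y_n-q_n}{c_n}\in\A(q_n),\qquad h_n:=\frac{\delta_nc_n}{1-\lambda_n}\in(0,c_n].
\]
Each iteration consists of a \emph{resolvent step} and an \emph{anchor step},
\[
x_n:=y_n-h_na_n,\qquad y_{n+1}=\lambda_nu+(1-\lambda_n)x_n .
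\]
For every $w\in H$, expanding the square gives
\begin{equation}\label{eq:basic}
\norm{x_n-w}^2=\norm{y_n-w}^2-2h_n\ip{a_n}{q_n-w}-h_n(2c_n-h_n)\norm{a_n}^2 .
\end{equation}
Finally, we define $t_0:=0$ and $t_{n+1}:=(1-\lambda_n)(t_n+h_n)=(1-\lambda_n)t_n+\delta_nc_n$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:elem}
Let $(w,b)\in\A$.
\begin{enumerate}[$(i)$]
\item $\norm{J_t(x)-w}\leq\norm{x-w}+t\norm b$. In particular, $\omega(t)\leq2\norm{u-w}+t\norm b$.
\item $\norm{x_n-w}\leq\norm{y_n-w}+h_n\norm b$ and $\norm{y_n-w}\leq\norm{u-w}+t_n\norm b$.
\item If $(\tilde y_n)$ is the exact iteration with the same parameters and anchor $\tilde u$, then $\norm{y_n-\tilde y_n}\leq\norm{u-\tilde u}$.
\item If $(C_1)$, $(C_2)$ and $(C_5)$ hold, then $\norm{z_n-y_n}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part $(i)$ holds because $w=J_t(w+tb)$. The point $x_n$ is the convex combination of $y_n$ and $q_n$ that gives weight $h_n/c_n$ to $q_n$. With $(i)$ and induction, this yields $(ii)$ and $(iii)$. Part $(iv)$ follows from Lemma~\ref{lem:Xu}, since $\norm{z_{n+1}-y_{n+1}}\leq(1-\lambda_n)\norm{z_n-y_n}+\norm{e_n}$.
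\end{proof}

\begin{remark}\label{rem:alpha}
Call $w$ an \emph{$\varepsilon$-zero} if $\norm b\leq\varepsilon$ for some $b\in\A(w)$. The point $J_t(u)$ is an $(\omega(t)/t)$-zero. Together with Lemma~\ref{lem:elem}$(i)$, this shows that $\omega$ is bounded if and only if $S\neq\emptyset$, and that $\omega(t)=o(t)$ if and only if $v=0$. Taking $\varepsilon$ proportional to $t^{\kappa-1}$, it also shows, for $0\leq\kappa<1$, that $\omega(t)=O(t^\kappa)$ if and only if there are $\varepsilon$-zeros of norm $O(\varepsilon^{-\kappa/(1-\kappa)})$.
\end{remark}

\begin{definition}
An \emph{average} is a finitely supported probability measure $P$ on $\A$. Its \emph{position}, \emph{value} and \emph{defect} are
\[
X:=\int x\,dP(x,a),\qquad B:=\int a\,dP(x,a),\qquad \varepsilon:=\int\ip{x-X}{a-B}\,dP(x,a).
\]
We write $[q,a]$ for the unit mass at $(q,a)\in\A$.
\end{definition}

The next lemma is a form of the transportation formula \cite{BSS}.

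\begin{lemma}\label{lem:avg}
Let $P$ be an average, let $(q,a)\in\A$ and put $\psi:=\ip{q-X}{a-B}$. Then $\varepsilon\geq0$ and
\[
\psi+\varepsilon=\int\ip{q-x'}{a-a'}\,dP(x',a')\geq0 .
\]
For $\eta\in[0,1]$, the average $(1-\eta)P+\eta[q,a]$ has defect $(1-\eta)(\varepsilon+\eta\psi)$.
\end{lemma}

\begin{proof}
The displayed identity and $2\varepsilon=\iint\ip{x'-x''}{a'-a''}\,dP\,dP$ follow by expanding. Both integrands are nonnegative by monotonicity. Applying the second identity to $(1-\eta)P+\eta[q,a]$ gives the defect $(1-\eta)^2\varepsilon+\eta(1-\eta)(\psi+\varepsilon)$.
\end{proof}

\subsection{The role of the zero}

Wang and Cui apply an inequality of the type \eqref{eq:basic} with $w\in S$. It bounds the squared residual by a telescoping term plus a multiple of $\lambda_nD^2$, where $D$ bounds the iterates. When $\lambda_n$ has order $1/n$, $(c_n)$ is bounded and there is no zero, the first $n$ iterates are only bounded by a multiple of $\omega(n)$. This suggests a residual of order $\omega(n)/\sqrt n$ on average, and hence the threshold $\kappa=1/2$. To obtain the true threshold, at every iterate, we proceed as follows.
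\begin{enumerate}[$1)$]
\item We attach to $y_k$ an average of the preceding points $(q_j,a_j)$, with a memory of about $\sigma$ steps, and an energy that the resolvent step does not increase.
\item We show that the anchor step increases this energy in proportion to $\ip{q_k-w}{a_k-b}/\sigma$, up to terms that we can bound directly, where $w$ is an approximate zero and $b\in\A(w)$. These numbers are nonnegative and their sums are controlled by \eqref{eq:basic}.
\item With $\sigma$ constant, this bounds the distance travelled in $\sigma$ steps.
\item With $\sigma$ of order $\sqrt{n-k}$ at step $k$, and using step 3, it bounds $\norm{a_n}$.
\end{enumerate}

\section{Quantitative analysis}\label{sec:main}

Our quantitative assumptions are that, for some $c\geq1$ and all $n\in\N$,
\begin{enumerate}[($Q_1$)]
\item $\frac1{n+2}\leq\lambda_n\leq\frac c{n+2}$,
\item $\frac1c\leq c_n\leq c$,
\item $\delta_n\geq\frac1c$.
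\end{enumerate}
They imply $(C_1)$--$(C_4)$, as well as $c^{-2}\leq h_n\leq c$ and $t_n\leq cn$. They impose nothing on the differences of consecutive parameters.

\begin{notation}
We write $r\lesssim s$ if $r\leq Ks$ for a constant $K$ that depends only on $c$. We put $e(\kappa):=\frac{2\kappa^2-1}{2\kappa+2}$.
\end{notation}

Our main result holds for every maximal monotone operator.

\begin{theorem}\label{thm:main}
Assume $(Q_1)$--$(Q_3)$. For all $n\geq16$ and all $t\in[\sqrt n,n]$,
\[
\norm{J_{c_n}(y_n)-y_n}^2\lesssim\frac{\omega(t)^2}{n}+\frac{\omega(t)\,\omega(n)}{t\sqrt n}+\frac{\omega(n)^2\ln^3n}{n^{3/2}} .
\]
\end{theorem}

\begin{corollary}\label{cor:power}
Assume $(Q_1)$--$(Q_3)$. Suppose that $\omega(t)\leq Mt^\kappa$ for all $t\geq1$, where $0\leq\kappa<1$. There is a constant $K$, depending only on $c$ and $\kappa$, such that
\[
\norm{J_{c_n}(y_n)-y_n}\leq KMn^{e(\kappa)}\qquad(n\geq16).
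\]
In particular, if $\kappa<1/\sqrt2$, then
\[
\forall k\in\N\ \forall n\geq16+\big(KM(k+1)\big)^{\frac{2+2\kappa}{1-2\kappa^2}}\ \Big(\norm{J_{c_n}(y_n)-y_n}\leq\frac1{k+1}\Big).
\]
\end{corollary}

\begin{proof}
Take $t=n^{(2\kappa+1)/(2\kappa+2)}$, so that $t^{\kappa+1}=n^{\kappa+1/2}$. The first two terms in Theorem~\ref{thm:main} are then at most $M^2n^{2e(\kappa)}$. The third is at most $M^2n^{2e(\kappa)}\,n^{-(1-\kappa)/(2\kappa+2)}\ln^3n$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Assume $(Q_1)$--$(Q_3)$ and $(C_5)$. If $\omega(t)=o(t^{1/\sqrt2})$, then $\norm{J_{c_n}(z_n)-z_n}\to0$ for every starting point $z_0$.
\end{corollary}

\begin{proof}
For $t=n^{1/\sqrt2}$ the three terms in Theorem~\ref{thm:main} tend to zero. Since $I-J_{c_n}$ is nonexpansive, Lemma~\ref{lem:elem}$(iv)$ transfers the conclusion to $(z_n)$.
\end{proof}

\begin{corollary}\label{cor:universal}
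Assume $(Q_1)$--$(Q_3)$. For every $\A$ and all $n\geq16$,
\[
\norm{J_{c_n}(y_n)-y_n}\lesssim\norm{J_1(u)-u}\,n^{1/4}\ln^{3/2}n .
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:elem}$(i)$ with $w=J_1(u)$ gives $\omega(t)\leq3t\,\omega(1)$ for $t\geq1$. Take $t=\sqrt n$.
\end{proof}

The following theorem, proved in Section~\ref{sec:opt}, shows that these results are sharp and that $(c_n)$ has to be restricted.

\begin{theorem}\label{thm:opt}
Let $H=\ell^2$, $u=0$, $\lambda_n=1/(n+2)$ and $\gamma_n=0$.
\begin{enumerate}[$(i)$]
\item For every $\kappa\in(0,1)$ there are a maximal monotone operator with $\omega(t)=O(t^\kappa)$ and a sequence $(c_n)\subset\{1,2\}$ such that
\[
\limsup_{n\to\infty}n^{-e(\kappa)}\norm{J_{c_n}(y_n)-y_n}>0 .
\]
\item For every nondecreasing unbounded $\mu:(0,\infty)\to[1,\infty)$ there are a maximal monotone operator with $\omega\leq\mu$ and a sequence $(c_n)\subset[1,\infty)$ such that $\limsup\norm{J_{c_n}(y_n)-y_n}=\infty$.
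\end{enumerate}
Both conclusions also hold with $J_1$ in place of $J_{c_n}$.
\end{theorem}

In particular, $o$ cannot be replaced by $O$ in Corollary~\ref{cor:threshold}. Since $e(\kappa)\to1/4$ as $\kappa\to1$, the exponent in Corollary~\ref{cor:universal} cannot be lowered.

So the residual need not converge to $v$. The iterates themselves do behave as in \cite{Paz,BBR}.

\begin{proposition}\label{prop:escape}
Assume $(C_1)$--$(C_5)$. Then $z_n/t_n\to-v$. If moreover $(Q_1)$--$(Q_3)$ hold and $S=\emptyset$, then $\norm{z_n}\to\infty$.
\end{proposition}

\begin{proof}
By $(C_1)$ we have $\liminf t_n\geq j\liminf\delta_nc_n$ for every $j$, so $t_n\to\infty$. By a translation and Lemma~\ref{lem:elem}$(iv)$, it suffices to consider $(y_n)$ with $u=0$. Fix $n\geq1$ and put $\pi_k:=\prod_{j=k}^{n-1}(1-\lambda_j)$. Then $y_n=-\sum_{k<n}\pi_kh_ka_k$ and $t_n=\sum_{k<n}\pi_kh_k$. Hence $-y_n/t_n$ lies in the closure of the range of $\A$, and so $\norm{y_n/t_n+v}^2\leq\norm{y_n/t_n}^2-\norm v^2$. Lemma~\ref{lem:elem}$(ii)$ gives $\limsup\norm{y_n/t_n}\leq\norm v$, which proves the first claim.

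For the second claim, let
\[
\bar q:=\frac1{t_n}\sum_{k<n}\pi_kh_kq_k,\qquad Q:=\sum_{k<n}\pi_k\big(\lambda_k\norm{x_k}^2+h_kc_k\norm{a_k}^2\big).
\]
Given $(w,b)\in\A$, put $s_k:=\norm{y_k}^2-2\ip{y_k}w$. By \eqref{eq:basic} and monotonicity,
\[
s_{k+1}\leq(1-\lambda_k)\big(s_k-2h_k\ip b{q_k-w}-h_kc_k\norm{a_k}^2-\lambda_k\norm{x_k}^2\big).
\]
Therefore $s_n+Q+2t_n\ip b{\bar q-w}\leq0$. By Minty's theorem we may choose $(w,b)$ with $w+b=\bar q-y_n/t_n$, and this inequality becomes
\[
\norm{y_n}^2+Q+2t_n\norm{\bar q-w}^2\leq2\ip{y_n}{\bar q}.
\]
For large $n$, condition $(Q_1)$ gives $1\lesssim\pi_k$ for $k\geq n/2$, so $n\lesssim t_n$. Since $q_k=x_k-(c_k-h_k)a_k$ and $\lambda_k\geq1/(n+1)$, convexity gives $\norm{\bar q}^2\lesssim Q$. It follows that $\norm{\bar q}\lesssim\norm{y_n}$, and then that $\norm w\lesssim\norm{y_n}$ and $\norm b\lesssim\norm{y_n}/\sqrt n$. Thus, if $(y_n)$ has a bounded subsequence, then $S\neq\emptyset$.
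\end{proof}

The rest of this section proves Theorem~\ref{thm:main}. We assume $(Q_1)$--$(Q_3)$ and fix $(w,b)\in\A$. After a translation, $w=0$. We put
\[
\phi_k:=\ip{q_k}{a_k-b}\geq0 .
\]

\subsection{The energy}

\begin{definition}\label{def:energy}
A sequence $(\sigma_k)$ is \emph{admissible} if $\sigma_k\geq20c$ and $0\leq\sigma_k-\sigma_{k+1}\leq1/(100c^3\sigma_k)$ for all $k$. Given such a sequence and an integer $m\geq1$, let
\[
\eta_k:=\frac{h_k+\sigma_k-\sigma_{k+1}}{\sigma_k+c_k}
\]
and define averages by
\[
P_0:=[0,b],\qquad P_k':=(1-\eta_k)P_k+\eta_k[q_k,a_k],\qquad
P_{k+1}:=\begin{cases}(1-\lambda_k)P_k'+\lambda_k[0,b]&k<m,\\ P_k'&k\geq m.\end{cases}
\]
Let $X_k,B_k,\varepsilon_k$ and $X_k',B_k',\varepsilon_k'$ be the position, value and defect of $P_k$ and $P_k'$, respectively. Put
\[
g_k:=a_k-B_k,\qquad E_k:=y_k-X_k+\sigma_kB_k,\qquad E_k':=x_k-X_k'+\sigma_{k+1}B_k'.
\]
The \emph{energy} is
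\[
V_k:=\norm{B_k}^2+\frac{3\varepsilon_k}{2\sigma_k}+\frac{8c}{\sigma_k}\norm{E_k}^2 .
\]
\end{definition}

Admissibility gives $\sigma_k+c_k\leq1.05\,\sigma_k$ and $\sigma_k-\sigma_{k+1}\leq1/(2000c^4)$. Hence
\begin{equation}\label{eq:eta}
\frac1{1.05\,c^2\sigma_k}\leq\eta_k\leq\min\Big\{\frac{2c}{\sigma_k},\frac1{19}\Big\}.
\end{equation}
We first treat the resolvent step.

\begin{lemma}\label{lem:resolvent}
For all $k$ we have $E_k'=(1-\eta_k)\big(E_k+(\sigma_k-\sigma_{k+1})g_k\big)$ and
\begin{equation}\label{eq:step}
\norm{B_k'}^2+\frac{3\varepsilon_k'}{2\sigma_{k+1}}+\Big(1+\frac{\eta_k}4\Big)\frac{8c}{\sigma_{k+1}}\norm{E_k'}^2+\frac{\eta_k}{5c\,\sigma_k}\norm{g_k}^2\leq V_k .
\end{equation}
In particular, $\norm{g_k}^2\lesssim\sigma_k^2V_k$.
\end{lemma}

\begin{proof}
We omit the index $k$, except in $c_k$, and write $\sigma':=\sigma_{k+1}$, $\Delta:=\sigma-\sigma'$ and $\tau:=\sigma+c_k$. Thus $\eta\tau=h+\Delta$. By admissibility and \eqref{eq:eta},
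\[
\Delta\leq\frac\eta{90c},\qquad\Delta\leq\frac{c_k}2,\qquad\frac\sigma{\sigma'}\leq1+\frac\eta{100}.
\]
Since $q=y-c_ka$ and $a=B+g$,
\begin{equation}\label{eq:qX}
q-X=E-\tau B-c_kg .
\end{equation}
From $x=y-ha$, $X'=X+\eta(q-X)$ and $B'=B+\eta g$ we obtain
\[
E'=(1-\eta)E+(\eta\tau-h-\Delta)B+(\eta\tau-h-\eta\Delta)g=(1-\eta)(E+\Delta g).
\]

We now estimate the three parts of the energy. Let $\psi:=\ip{q-X}g$. By \eqref{eq:qX}, $\tau\ip Bg=\ip Eg-c_k\norm g^2-\psi$. Moreover, $2c_k-h-\Delta\geq1/(2c)$ and $2\ip Eg\leq4c\norm E^2+\norm g^2/(4c)$. Therefore
\begin{equation}\label{eq:B}
\norm{B'}^2-\norm B^2=\frac\eta\tau\Big(2\ip Eg-(2c_k-h-\Delta)\norm g^2-2\psi\Big)
\leq\frac{4c\eta}\sigma\norm E^2-\frac\eta{4.2\,c\,\sigma}\norm g^2-\frac{2\eta}\tau\psi .
\end{equation}

Put $\beta:=3(1-\eta)/(2\sigma')$, so that $\beta\leq3/(2\sigma)\leq2/\tau$. By Lemma~\ref{lem:avg} we have $\varepsilon'=(1-\eta)(\varepsilon+\eta\psi)$, $\varepsilon\geq0$ and $-\psi\leq\varepsilon$. Also $(1-\eta)^2\sigma/\sigma'\leq1-1.9\eta$. Hence
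\begin{equation}\label{eq:eps}
\frac{3\varepsilon'}{2\sigma'}-\frac{2\eta}\tau\psi=\beta\varepsilon-\eta\Big(\frac2\tau-\beta\Big)\psi
\leq\Big((1-\eta)\beta+\frac{2\eta}\tau\Big)\varepsilon
\leq\Big(\frac32(1-1.9\eta)+2\eta\Big)\frac\varepsilon\sigma\leq\frac{3\varepsilon}{2\sigma}.
\end{equation}

Finally, convexity gives $\norm{E'}^2\leq(1-\eta)\norm E^2+\Delta^2\norm g^2/\eta$. Since $(1+\eta/4)\sigma/\sigma'\leq1+\eta/2$ and $\Delta\leq\eta/(90c)$,
\begin{equation}\label{eq:E}
\Big(1+\frac\eta4\Big)\frac{8c}{\sigma'}\norm{E'}^2\leq\frac{8c}\sigma\norm E^2-\frac{4c\eta}\sigma\norm E^2+\frac\eta{500\,c\,\sigma}\norm g^2 .
\end{equation}
Adding \eqref{eq:B}, \eqref{eq:eps} and \eqref{eq:E} proves \eqref{eq:step}. The last claim follows from \eqref{eq:eta}.
\end{proof}

Next we include the anchor step.

\begin{lemma}\label{lem:anchor}
For $1\leq j\leq m$,
\begin{equation}\label{eq:master}
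V_j\lesssim\norm b^2+\frac1j\max_{k\leq j}\norm{u+\sigma_kb}^2+\frac1j\sum_{k<j}\frac{\phi_k}{\sigma_k}.
\end{equation}
For $k\geq m$ we have $V_{k+1}-V_k\lesssim\lambda_k^2\norm{u-x_k}^2$.
\end{lemma}

\begin{proof}
Let $\Phi_k$ and $\Phi_k'$ be the integrals of the nonnegative function $(x,a)\mapsto\ip x{a-b}$ with respect to $P_k$ and $P_k'$. Let $k<m$. Then
\begin{equation}\label{eq:anchor}
B_{k+1}=(1-\lambda_k)B_k'+\lambda_kb,\qquad E_{k+1}=(1-\lambda_k)E_k'+\lambda_k(u+\sigma_{k+1}b),
\end{equation}
and Lemma~\ref{lem:avg} gives $\varepsilon_{k+1}=(1-\lambda_k)^2\varepsilon_k'+\lambda_k(1-\lambda_k)\Phi_k'$. We use $\norm{x+y}^2\leq(1+r)\norm x^2+(1+1/r)\norm y^2$, first with $r=\lambda_k/2$ and then with $r=\eta_k/4$:
\begin{align*}
\norm{B_{k+1}}^2&\leq(1-\lambda_k)^{3/2}\norm{B_k'}^2+3\lambda_k\norm b^2,\\
\norm{E_{k+1}}^2&\leq(1-\lambda_k)^2\Big(1+\frac{\eta_k}4\Big)\norm{E_k'}^2+\frac{5\lambda_k^2}{\eta_k}\norm{u+\sigma_{k+1}b}^2 .
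\end{align*}
With \eqref{eq:step} and \eqref{eq:eta} this yields
\[
V_{k+1}-(1-\lambda_k)^{3/2}V_k\lesssim\lambda_k\norm b^2+\lambda_k^2\norm{u+\sigma_{k+1}b}^2+\lambda_k\eta_k\Phi_k' .
\]
By $(Q_1)$, the weight $p_k:=\prod_{i=k+1}^{j-1}(1-\lambda_i)^{3/2}$ is at most $((k+2)/(j+1))^{3/2}$ for $-1\leq k<j$. Hence $p_k\lambda_k\lesssim1/j$ for $0\leq k<j$, and $\sum_{0\leq k<j}p_k\lambda_k^2\lesssim1/j$. Since $V_0\lesssim\norm b^2+\norm{u+\sigma_0b}^2$, iterating gives
\[
V_j\lesssim\norm b^2+\frac1j\max_{k\leq j}\norm{u+\sigma_kb}^2+\frac1j\sum_{k<j}\eta_k\Phi_k' .
\]
Now $\Phi_0=0$ and $\Phi_{k+1}\leq\Phi_k'=(1-\eta_k)\Phi_k+\eta_k\phi_k$. Summing, we get $\sum_{k<j}\eta_k\Phi_k\leq\sum_{k<j}\eta_k\phi_k$. As $\Phi_k'\leq\Phi_k+\phi_k$ and $\eta_k\lesssim1/\sigma_k$, inequality \eqref{eq:master} follows.

For $k\geq m$ the average does not change in the anchor step, and $E_{k+1}=E_k'+\lambda_k(u-x_k)$. The second claim follows from \eqref{eq:step}, again with $r=\eta_k/4$.
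\end{proof}

\subsection{The distance travelled in a window}

Fix $n\geq16$. Let $R:=\norm u$, and let $D$ be a number such that
\begin{equation}\label{eq:D}
\sqrt n\,\norm b\leq D\qquad\text{and}\qquad\norm{y_k}\leq D\quad\text{for all }k\leq n .
\end{equation}
Then $R\leq D$, and Lemma~\ref{lem:elem} gives $\norm{q_k},\norm{x_k}\lesssim D$ for $k\leq n$.

\begin{lemma}\label{lem:phi}
For $0\leq i<n$,
\[
\sum_{k=i}^{n-1}\phi_k\lesssim\max\big\{0,\norm{y_i}^2-\norm{y_n}^2\big\}+(n-i)\norm bD+R^2\sum_{k=i}^{n-1}\lambda_k .
\]
In particular, $\sum_{k<n}\phi_k\lesssim n\norm bD+R^2\ln n$.
\end{lemma}

\begin{proof}
By convexity, $\norm{y_{k+1}}^2\leq\norm{x_k}^2+\lambda_kR^2$. Together with \eqref{eq:basic} for $w=0$, this gives
\[
2h_k\phi_k\leq\norm{y_k}^2-\norm{y_{k+1}}^2+2h_k\norm b\norm{q_k}+\lambda_kR^2 .
\]
Sum over $k$ and use $c^{-2}\leq h_k\leq c$.
\end{proof}

To use this for $i$ close to $n$ we need to control $y_n-y_i$.

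\begin{lemma}\label{lem:window}
For every integer $W$ with $1\leq W\leq n/2$,
\[
\norm{y_n-y_{n-W}}\lesssim R+\sqrt{W\norm bD\ln n}+\frac{WD}n .
\]
\end{lemma}

\begin{proof}
If $W\norm b\geq D$, the bound $\norm{y_n-y_{n-W}}\leq2D$ suffices. So assume $W\norm b<D$. Put $\sigma:=20cW$ and let $(\tilde y_k)$ be the exact iteration with anchor $\tilde u:=-\sigma b$. By Lemma~\ref{lem:elem}$(iii)$,
\begin{equation}\label{eq:compare}
\norm{y_k-\tilde y_k}\leq R+\sigma\norm b\lesssim R+\sqrt{W\norm bD}\lesssim D .
\end{equation}
For the rest of this proof, $q_k$, $\phi_k$ and the objects of Definition~\ref{def:energy} refer to $(\tilde y_k)$, with $\sigma_k\equiv\sigma$ and $m=n$.

By \eqref{eq:compare}, condition \eqref{eq:D} holds for $(\tilde y_k)$ with a constant multiple of $D$. Also $\norm{\tilde u}^2\lesssim n\norm bD$. Hence Lemma~\ref{lem:phi} gives $\sum_{k<n}\phi_k\lesssim n\norm bD\ln n$. Since $\tilde u+\sigma b=0$ and $\norm b^2\leq\norm bD/W$, inequality \eqref{eq:master} gives
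\[
V_j\lesssim\Lambda^2\quad\text{for }n/2\leq j\leq n,\qquad\text{where }\Lambda:=\sqrt{\norm bD\ln n/W}.
\]
For these $j$ we therefore have $\norm{B_j}\lesssim\Lambda$ and, by Lemma~\ref{lem:resolvent}, $\norm{g_j}\lesssim\sigma\Lambda$.

We have $E_0=0$, so Lemma~\ref{lem:resolvent} and \eqref{eq:anchor} show that $E_j=0$ for all $j\leq n$. Thus $\tilde y_j=X_j-\sigma B_j$. By \eqref{eq:qX}, $\norm{q_j-X_j}\lesssim\sigma\Lambda$ for $n/2\leq j\leq n$. The point $X_j'$ is a convex combination of $0,q_0,\dots,q_j$, so $\norm{X_j'}\lesssim D$. Consequently, for $n/2\leq j<n$,
\[
\norm{X_{j+1}-X_j}=\norm{\eta_j(q_j-X_j)-\lambda_jX_j'}\lesssim\Lambda+\frac Dn .
\]
It follows that $\norm{\tilde y_n-\tilde y_{n-W}}\lesssim W\Lambda+WD/n$, and \eqref{eq:compare} completes the proof.
\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R$ and $D$ be as in \eqref{eq:D}. We apply Definition~\ref{def:energy} to $(y_k)$, with $m:=n-\lceil\sqrt n\,\rceil\geq n/2$ and
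\[
\sigma_k:=\Big(400c^2+\frac{\max\{0,n+1-k\}}{100c^3}\Big)^{1/2}.
\]
This sequence is admissible, and $\sqrt{n+1-k}\lesssim\sigma_k\lesssim\sqrt{n+1-k}$ for $k\leq n$. Since $\sigma_n\lesssim1$ and $a_n=B_n+g_n$, Lemma~\ref{lem:resolvent} gives $\norm{a_n}^2\lesssim V_n$. We use the first part of Lemma~\ref{lem:anchor} up to $m$ and the second part from $m$ to $n$. This gives
\begin{equation}\label{eq:almost}
\norm{a_n}^2\lesssim\norm b^2+\frac{R^2}n+\frac{D^2}{n^{3/2}}+\frac\Sigma n,\qquad\text{where }\Sigma:=\sum_{k<m}\frac{\phi_k}{\sqrt{n-k}} .
\end{equation}

By Lemma~\ref{lem:phi}, the terms of $\Sigma$ with $n-k>n/4$ contribute at most a constant multiple of $\sqrt n\norm bD+R^2\ln n/\sqrt n$. Every other term satisfies $W/2<n-k\leq W$ for a power of two $W\in[\sqrt n,n/2]$. For such $W$ we have $\norm{y_{n-W}}^2-\norm{y_n}^2\leq2D\norm{y_n-y_{n-W}}$, so Lemmas~\ref{lem:phi} and~\ref{lem:window} give
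\[
\frac1{\sqrt W}\sum_{k=n-W}^{n-1}\phi_k\lesssim\frac{DR}{\sqrt W}+D\sqrt{\norm bD\ln n}+\sqrt W\Big(\frac{D^2}n+\norm bD\Big).
\]
Summing over these powers of two, we find
\[
\frac\Sigma n\lesssim\frac{DR}{n^{5/4}}+\frac{D\sqrt{\norm bD}\,\ln^{3/2}n}n+\frac{\norm bD}{\sqrt n}+\frac{D^2\ln n}{n^{3/2}} .
\]
The first term is at most $R^2/n+D^2/n^{3/2}$. The second is at most $\norm bD/\sqrt n+D^2\ln^3n/n^{3/2}$. Also $\norm b^2\leq\norm bD/\sqrt n$. Hence \eqref{eq:almost} becomes
\begin{equation}\label{eq:final}
\norm{a_n}^2\lesssim\frac{R^2}n+\frac{\norm bD}{\sqrt n}+\frac{D^2\ln^3n}{n^{3/2}} .
\end{equation}

It remains to choose $(w,b)$, in the original coordinates. Let $w:=J_t(u)$ and $b:=(u-w)/t$, so that $R=\omega(t)$ and $\norm b=\omega(t)/t$. Lemma~\ref{lem:elem}$(ii)$, applied at the point $J_n(u)$, gives $\norm{y_k-J_n(u)}\leq(1+c)\,\omega(n)$ for $k\leq n$. By Lemma~\ref{lem:MX}, $\omega(t)\leq2\omega(n)$. Since $t\geq\sqrt n$, condition \eqref{eq:D} holds with $D:=(4+c)\,\omega(n)$. The theorem follows from \eqref{eq:final}, because $\norm{J_{c_n}(y_n)-y_n}\leq c\norm{a_n}$.
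\end{proof}

\section{Optimality}\label{sec:opt}

In this section $\lambda_k=1/(k+2)$, $\gamma_k=0$ and $c_k\geq1$. Then $h_k=c_k$ and $t_k=\frac1{k+1}\sum_{j<k}(j+1)c_j$.

\begin{definition}
Let $n$ be a multiple of $20$, and let $m:=n/20$ and $N:=\lceil16\sqrt n\,\rceil$. We call $(c_k)$ \emph{resonant at $n$} if $c_n=1$ and the list $c_{n-1},c_{n-2},\dots,c_m$ consists of $2N$ ones followed by $N$ twos, repeated periodically, the last period being possibly incomplete.
\end{definition}

The operator in the next lemma drives the iterates slowly along an axis. Far along this axis it also rotates them around it, at the frequency of the parameters.

\begin{lemma}\label{lem:block}
The following holds for all sufficiently large multiples $n$ of $20$. Let $(c_k)$ be resonant at $n$, let $T:=\max_{k\leq n}t_k$, and suppose that $t_k\geq T/50$ for $m\leq k\leq n$. Let $0<R\leq D/100$, and put
\[
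f:=\frac DT,\qquad\varrho:=\frac{10R^2}{D\sqrt n}.
\]
Then there are a maximal monotone operator on $\R^3$ and an anchor $u$ such that
\[
\omega(t)\leq\min\{t(f+\varrho),\ 2R+tf,\ 8D\}\quad(t>0)\qquad\text{and}\qquad\norm{J_1(y_n)-y_n}\geq\frac R{200\sqrt n}.
\]
\end{lemma}

\begin{proof}
Identify $\R^3$ with $\R\times\mathbb C$. Put $u:=(0,R)$ and $\Omega:=\pi/(2N)$, so that $\Omega\leq\pi/(32\sqrt n)$. Let
\[
C:=\{(s,0):0\leq s\leq3D\}\cup\{(s,\xi):D/100\leq s\leq3D,\ |\xi|\leq R\}.
\]
We assign the value $(-f,i\Omega\xi)$ to each $(s,\xi)\in C$, the value $(-f-\varrho,0)$ to $u$, and the additional value $0$ to $(3D,0)$. To check monotonicity we compute the inner product of the differences for each type of pair.
\begin{itemize}
\item For two pairs of the first type it is $0$.
\item For $(s,\xi)\in C$ and the zero $(3D,0)$ it is $f(3D-s)\geq0$.
\item For $u$ and the zero it is $3D(f+\varrho)\geq0$.
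\item For $(s,\xi)\in C$ and $u$ it is at least $\varrho s-\Omega R|\xi|$. This is nonnegative because $\varrho D/100\geq\Omega R^2$.
\end{itemize}
Let $\A$ be a maximal monotone extension. The bound on $\omega$ is Lemma~\ref{lem:elem}$(i)$, applied at $u$, at $(0,0)$ and at $(3D,0)$. By construction,
\begin{equation}\label{eq:res}
J_r(s,\xi)=\Big(s+rf,\ \frac\xi{1+ir\Omega}\Big)\qquad\text{whenever the right-hand side lies in }C .
\end{equation}

For $k<n$ we have $f(t_k+c_k)\leq2ft_{k+1}\leq2D$. By \eqref{eq:res}, the exact iteration with anchor $(0,0)$ is therefore $(ft_k,0)$ for $k\leq n$. Write $y_k=(s_k,\xi_k)$. Lemma~\ref{lem:elem}$(iii)$ gives $|s_k-ft_k|\leq R$ and $|\xi_k|\leq R$. For $m\leq k\leq n$ we have $D/50\leq ft_k\leq D$ and $c_kf\leq D$, so \eqref{eq:res} applies to $J_{c_k}(y_k)$. Thus
\[
(k+2)\,\xi_{k+1}=R+\frac{(k+1)\,\xi_k}{1+ic_k\Omega}\qquad(m\leq k<n).
\]
With $\rho_j:=\prod_{k=j}^{n-1}(1+ic_k\Omega)^{-1}$, it follows that
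\begin{equation}\label{eq:xi}
(n+1)|\xi_n|\geq R\,\Big|\sum_{j=m+1}^n\rho_j\Big|-(m+1)R .
\end{equation}

Let $\theta_j:=\Omega\sum_{k=j}^{n-1}c_k$. Since $|\log(1+ix)-ix|\leq x^2/2$ for real $x$,
\[
|\rho_j-e^{-i\theta_j}|\leq e^{2n\Omega^2}-1\leq0.02\qquad(m\leq j\leq n).
\]
As $j$ decreases through one period of $3N$ steps, $\theta_j$ takes the values $\Omega,2\Omega,\dots,\pi$ and then $\pi+2\Omega,\pi+4\Omega,\dots,2\pi$, modulo $2\pi$. The sum of their sines is
\[
\cot(\Omega/2)-\cot\Omega=\frac1{\sin\Omega}\geq\frac{2N}\pi\geq0.21\cdot3N .
\]
Hence the right-hand side of \eqref{eq:xi} is at least $R\big((0.21\cdot0.95-0.02-0.05)n-O(\sqrt n)\big)$. For large $n$ this gives $|\xi_n|\geq R/10$. By \eqref{eq:res}, we conclude that
\[
\norm{J_1(y_n)-y_n}\geq\frac{\Omega|\xi_n|}{|1+i\Omega|}\geq\frac R{200\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
In each part we choose large multiples $n_1<n_2<\cdots$ of $20$, with $n_{j+1}\geq40n_j$, and a sequence $(c_k)$ that is resonant at every $n_j$. Terms of $(c_k)$ that are not otherwise specified equal $1$. Lemma~\ref{lem:block} provides operators $\A_j$ on $\R^3$, with functions $\omega_j$. We translate each of them so that its anchor is $0$, and we let $\A$ be their direct sum on $\ell^2$.

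We will have $\sum_j\omega_j(1)^2<\infty$. By nonexpansiveness, the direct sum of the maps $(I+\A_j)^{-1}$ then sends $\ell^2$ into $\ell^2$, so $\A$ is maximal monotone by Minty's theorem. Moreover, $\omega^2=\sum_j\omega_j^2$ and the iteration splits into its components. The residual at $n_j$ is thus at least that of the $j$-th component. Since $c_{n_j}=1$, the conclusions for $J_{c_n}$ and for $J_1$ are obtained together.

\smallskip
$(i)$. Here $c_k\in\{1,2\}$, so $k/2\leq t_k\leq k$ and the hypothesis on $(t_k)$ in Lemma~\ref{lem:block} holds. Put $\tau_j:=n_j^{(2\kappa+1)/(2\kappa+2)}$, and choose the $n_j$ so that $\tau_{j+1}\geq40n_j$. Apply the lemma with $D=n_j^\kappa$ and $R=\tau_j^\kappa$. If $n_1$ is large, then $R\leq D/100$. We have $\varrho=10\tau_j^{\kappa-1}$ and $f\leq2n_j^{\kappa-1}\leq2\tau_j^{\kappa-1}$. Using the three bounds of the lemma on $(0,\tau_j]$, $[\tau_j,n_j]$ and $[n_j,\infty)$, respectively, we get
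\[
\omega_j(t)\leq12\,t^\kappa\min\big\{(t/\tau_j)^{1-\kappa},\ 1,\ (n_j/t)^\kappa\big\}.
\]
For a given $t$, at most one interval $[\tau_j,n_j]$ contains $t$, and the other minima are dominated by two geometric sequences. Hence $\omega(t)=O(t^\kappa)$. The residual at $n_j$ is at least $\tau_j^\kappa/(200\sqrt{n_j})=n_j^{e(\kappa)}/200$.

\smallskip
$(ii)$. For $j=1,2,\dots$ in turn, write $n=n_j$ and $m=n/20$, and put $R:=j\sqrt n$. Choose successively
\begin{itemize}
\item $r_1$ with $2^{-j}\mu(r_1)\geq2R+1$,
\item $D\geq100R$ so large that $\varrho r_1\leq2^{-j-1}$,
\item $r_2\geq r_1$ with $2^{-j}\mu(r_2)\geq8D$,
\item $c_{m-1}$ so large that $t_m\geq\max\{2n,\ t_0,\dots,t_{m-1},\ 2^{j+1}Dr_2\}$.
\end{itemize}
For $m\leq k\leq n$ we then have $t_m/20\leq t_k\leq t_m+2n\leq2t_m$. So Lemma~\ref{lem:block} applies, and $fr_2\leq2^{-j-1}$. Its three bounds, used on $(0,r_1]$, $[r_1,r_2]$ and $[r_2,\infty)$, give $\omega_j\leq2^{-j}\mu$. Thus $\omega\leq\mu$, while the residual at $n_j$ is at least $j/200$.
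\end{proof}

\section{Final remarks}\label{sec:final}

If $S\neq\emptyset$, then Corollary~\ref{cor:power} applies with $\kappa=0$. Under $(Q_1)$--$(Q_3)$, the metastable asymptotic regularity of the exact iteration obtained in \cite{DP} thus improves to the rate $O(n^{-1/2})$. Theorem~\ref{thm:opt}$(ii)$ shows that, in the full generality of $(C_1)$--$(C_5)$, the zero used in \cite{WC,DP} cannot be replaced by approximate zeros with any prescribed unbounded growth.

The failure described in Theorem~\ref{thm:opt} is a nonlinear effect. Suppose that $\A(x)=Lx+\A(0)$, with $L$ bounded, linear and monotone. Then $(\A(y_n))$ is the exact iteration for $L$ with anchor $\A(u)$. Under $(C_1)$--$(C_4)$, Theorem~\ref{thm:WC} shows that it converges to the projection of $\A(u)$ onto $\ker L$, which is $v$. Hence $a_n=(I+c_nL)^{-1}\A(y_n)\to v$, whatever the growth of $\omega$.

We leave three questions open. The first is whether the logarithm in Corollary~\ref{cor:universal} can be removed. The second is which growth condition ensures $a_n\to v$ when $v\neq0$. The third is whether $(C_1)$--$(C_5)$ alone force $\norm{z_n}\to\infty$ when $v=0$ and $S=\emptyset$.

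\end{document}
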